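# Scenario-Based Robustness of Quadtrees: The Price of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelopoulos, Dürr, Elenter and Melidi showed that one binary search tree can serve $k$ frequency scenarios with competitive ratio $\lceil\log_2(k+1)\rceil$, and proposed extending their study to quadtrees. We determine how far such guarantees extend, for successful searches in static point quadtrees on $n$ keys in $\mathbb R^d$. For $k\ge2$ scenarios, the optimal competitive ratio is $\Theta(\log(kd))$, and two scenarios already force a ratio approaching $\log_2 d$.

For fixed $k\ge 2$, the worst-case regret has three regimes. On the line, classical entropy bounds give $O(\log\log n)$. In the plane, we prove that it is $\sqrt{\log n}$, up to factors polynomial in $\log\log n$. In every fixed dimension $d\ge3$, we prove that it is $\Theta(\log n)$, the order attained by ignoring the scenarios. Both lower bounds hold for two disjoint groups of uniformly accessed keys, so they also limit the fairness that a shared quadtree can offer.

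**Keywords.** Point quadtree, robust optimization, scenarios, regret, competitive ratio, fairness.

## 1 Introduction

Consider a map service that stores its locations in a quadtree. Commuters and tourists look up different places, and the service knows the access frequencies of both groups. It could build an optimal tree for either one. How much must it lose by maintaining a single tree for both?

For keys on a line, this is the *robust binary search tree* (BST) problem of Angelopoulos, Dürr, Elenter and Melidi [1]. The input consists of $k$ frequency vectors, called *scenarios*. One tree is compared with the optimal tree of each scenario, either multiplicatively (the *competitive ratio*) or additively (the *regret*). Their ratio $\lceil\log_2(k+1)\rceil$ is optimal for BSTs, so what remains to be improved is its scope. Their conclusion names quadtrees as a next structure to study.

We take up this question for the *point quadtree* of Finkel and Bentley [8], whose one-dimensional case is the BST. The answer depends sharply on the dimension.

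### 1.1 Contribution

All logarithms are binary. In Section 2, we construct a quadtree of competitive ratio at most $11\log(kd+1)$ (Theorem 2). For every fixed $d\ge3$, we then give two scenarios that force ratio $\log d-o(1)$ and regret $\Omega(\log n)$ (Theorem 3). Thus the guarantee of [1] has no extension that is independent of the dimension.

In Section 3, we give two planar scenarios that force regret $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 5). In Section 4, we show that the exponent $1/2$ is exact for fixed $k$ (Theorem 6). The upper bound is attained by the optimal tree for the average of the scenarios.

| Dimension | Worst-case regret, for fixed $k\ge2$ |
|---|---|
| $d=1$ | $O(\log\log n)$, from classical bounds |
| $d=2$ | $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n}\,(\log\log n)^{16})$ |
| fixed $d\ge3$ | $\Theta(\log n)$ |

The three regimes have different causes. In three dimensions, a cut that helps one scenario can separate the keys of another from all their good pivots. In the plane this is harmless, because a pivot outside a cell cuts it along at most one line. However, alternating between the two diagonals lets us nest many independent BST problems, whose small conflicts add up like a random walk. For the matching upper bound, we run two quadtrees at the same time, with a random delay between them.

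### 1.2 Related Work

The closest work is [1]. Besides the competitive ratio of BSTs, it bounds the regret of Huffman trees by $\lceil\log k\rceil$ and studies fairness between groups of uniformly accessed keys. We know of no earlier bounds for quadtrees in this model.

For one distribution on a line, Mehlhorn [12] relates the optimal cost to entropy. Dinitz et al. [7] study binary search with several predicted distributions, and Fu et al. [9] study learning-augmented skip lists and k-d trees. Demaine et al. [6] combine dynamic BST algorithms with a constant-factor loss. Arya et al. [3] locate a point in a planar subdivision with $H+O(\sqrt H+1)$ expected comparisons, where $H$ is the entropy. Entropy cannot serve as our benchmark, since it determines the cost of a planar quadtree only up to a factor of about two.

We borrow several ideas. Theorem 5 uses the paired keys from the NP-hardness proof of [1], and the random-walk argument familiar from prediction with expert advice [4,5]. The random delay is in the spirit of Follow the Perturbed Leader [11]. Lemma 8 uses the bisection of Gilbert and Moore [10] and the moment argument known as Khas'minskii's lemma. The symmetry argument in Theorem 2 is related to that of Angluin and Dohrn [2].

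## 2 Robust Quadtrees

### 2.1 Background and Measures

Let $P$ be a set of $n$ keys in $\mathbb R^d$, no two of which agree in any coordinate. A *quadtree* stores one key at its root. The $d$ axis-parallel hyperplanes through this key define $2^d$ open orthants, and the keys of each orthant are stored recursively. The *cell* of a node is the open box of points whose search reaches it. We write $L_T(z)$ for the level of key $z$ in $T$, the root having level 1.

A scenario is a probability distribution $F$ on $P$. Define
$$\mathrm{cost}(T,F)=\sum_z F_zL_T(z),\qquad \mathrm{OPT}(F)=\min_T\mathrm{cost}(T,F).$$
Given $F^1,\dots,F^k$, the competitive ratio and the regret of $T$ are, respectively,
$$\max_s\frac{\mathrm{cost}(T,F^s)}{\mathrm{OPT}(F^s)}\qquad\text{and}\qquad\max_s\{\mathrm{cost}(T,F^s)-\mathrm{OPT}(F^s)\}.$$
A *two-group instance* partitions $P$ into two sets of equal size, with $F^s$ uniform on group $s$. This is the multidimensional form of the fairness setting of [1].

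We use four elementary facts.

- **Medians.** Splitting at the median of the first coordinate gives the *median tree*, of height at most $\lceil\log(n+1)\rceil$. Weighted medians for a distribution $w$ give $L(z)\le1+\log(1/w_z)$.
- **Insertion.** A quadtree on a subset of $P$ extends to $P$ by inserting leaves, without changing any existing level.
- **Clusters.** A set $Z$ of keys of a tree is a *cluster* if every other key of that tree has all of $Z$ in one orthant. By induction on the tree, the ancestor relation restricted to $Z$ is then a quadtree on $Z$.
- **Binary trees.** Any $N$ nodes of a binary tree have total level at least $\sigma(N)=\sum_{i=1}^N\lceil\log(i+1)\rceil\ge N(\log N-2)$. A tree with $N$ nodes attains $\sigma(N)$ if all its levels except the last are full.

By the second and third facts, adding keys of frequency zero that exceed all others in every coordinate preserves the optimal regret. Our lower bounds on the worst-case regret therefore extend to all large $n$.

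For comparison, we record a consequence of the classical entropy bounds.

**Proposition 1.** *For $d=1$, some tree has regret at most $\log k+O(\log\log n)$.*

*Proof.* Every BST satisfies $\sum_z2^{-L(z)}L(z)^{-2}\le1$. By the inequalities of Gibbs and Jensen, the entropy of $F^s$ is at most $\mathrm{OPT}(F^s)+2\log\mathrm{OPT}(F^s)$. Under $F^s$, the weighted median tree of the average scenario costs at most this entropy plus $1+\log k$. ∎

### 2.2 Results

We begin with an upper bound on the competitive ratio.

**Theorem 2.** *For any $k$ scenarios in $\mathbb R^d$, some quadtree has competitive ratio at most $11\log(kd+1)$.*

*Proof.* Let $T^s$ be optimal for $F^s$. Put $w=\frac1k\sum_sF^s$, $\lambda_z=\min_sL_{T^s}(z)$ and $\gamma=kd+1$.

For an open box $C$ containing a key, let $j(C)$ be the least level of a node, in any $T^s$, that has a hyperplane meeting $C$ inside the node's cell. Then $j(C)\le\lambda_z$ for all $z\in C$. In each tree, at most one cell of level $j(C)$ meets $C$, and that cell contains $C$. Call a hyperplane of one of these nodes *pending* if it meets $C$. The number $a(C)$ of pending hyperplanes lies in $[1,kd]$.

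For distinct keys $x,z\in C$, let $a_x(z)$ count the pending hyperplanes that meet the part of $C$ lying in the orthant of $x$ that contains $z$. Put $a_x(x)=0$. Our tree chooses as the root of $C$ the key $x$ minimizing $\sum_{z\in C}w_za_x(z)$, and recurses.

If $w(C)>0$, draw $x$ and $z$ independently from $w$ conditioned on $C$. Consider a pending hyperplane $\{y_i=c\}$. With probability at least $1/2$, either both keys satisfy $y_i\ge c$ or both satisfy $y_i<c$. Given this, $|x_i-c|\le|z_i-c|$ with probability at least $1/2$, and then the hyperplane is not counted in $a_x(z)$. Hence the chosen root satisfies
$$\sum_{z\in C}w_z(a_x(z)+1)\le w(C)\left(\tfrac34a(C)+1\right)\le\tfrac78\,w(C)(a(C)+1).\tag{1}$$

Let $\psi(C)=(a(C)+1)\gamma^{-j(C)}$. The child cell $C'$ containing $z$ has $\psi(C')\le(a_x(z)+1)\gamma^{-j(C)}$. Indeed, equality holds if $a_x(z)>0$, and otherwise $j(C')>j(C)$. By (1) and induction, the levels $L^C$ within the subtree on $C$ satisfy
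$$\sum_{z\in C}w_z(8/7)^{L^C(z)}\gamma^{-\lambda_z}\le w(C)\psi(C).$$
At the root, the right side is at most 1. Since $F^s\le kw$, Jensen's inequality gives
$$\log(8/7)\,\mathrm{cost}(T,F^s)\le\log\gamma\cdot\mathrm{OPT}(F^s)+\log k.$$
The theorem follows from $\mathrm{OPT}(F^s)\ge1$ and $2/\log(8/7)<11$. ∎

Next, we show that the dependence on $d$ is necessary.

**Theorem 3.** *Fix $d\ge3$. For every large $h$, there is a two-group instance with $n=\Theta(d^h)$ keys such that:*

1. *each group has a quadtree, on its own keys, of height $h+O(\log h)$;*
2. *every quadtree on all the keys costs at least $h\log d-O(\log h)$ for some group.*

*Thus every quadtree has competitive ratio at least $\log d-o(1)$, and regret at least $(1-1/\log d)\log n-O(\log\log n)$.*

*Proof.* Let $N=d^h$ and $b=\lceil h\log d\rceil$. Let $M=d^g$ be the least power of $d$ with $M\ge b^2$.

Group 1 contains the *data keys* $(-i,\dots,-i)$ for $1\le i\le N$. Consider the complete $d$-ary tree with leaves $1,\dots,N$ and root at depth 0. For each node of depth less than $h-g$, we add a *router* to group 1. For $j\le d-1$, its $j$-th coordinate is $-i_j-\frac12$, where $i_j$ is the last leaf below the node's $j$-th child. The last coordinates of the routers are distinct numbers in $(0,1)$ that decrease from parent to child. Group 2 is the image of group 1 under $x\mapsto-x$.

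A router splits the data keys and routers below its node into $d$ orthants, one for each child. Following the routers and finishing with median trees gives height at most $h-g+\lceil\log(M+1)\rceil$. This proves the first claim.

Now take any quadtree on all the keys, and walk down from its root. At a data key, move to the child whose cell contains the origin. Stop at a router, at an empty child, or after $b$ moves. By symmetry, assume that the walk does not stop at a router of group 1.

Divide the data keys of group 1 into $M$ *segments* of $N/M$ consecutive keys. A segment is a cluster in any subtree that contains it and has no router of group 1. Its keys lie on a diagonal, so the induced tree is binary. Their average level is then at least $\log(N/M)-2$.

At least $M-b$ segments contain none of the data keys from which the walk moved. For each of these segments, one of the following holds.

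- It leaves the walk. This can happen only at a data key of group 1, and the segment enters the all-negative orthant of that key. This orthant contains no router of group 1.
- It follows the walk to a router of group 2. It then enters a single child, in whose cell the last coordinate is negative. Again, there is no router of group 1.
- It follows the walk for $b$ moves, so all its levels exceed $b$.

In every case its average level is at least $\log(N/M)-2$. Each group has fewer than $N/M$ routers, so these segments have probability at least $1-2/b$ under $F^1$. The second claim follows. ∎

**Corollary 4.** *For $k\ge2$ and $d\ge1$, the optimal worst-case competitive ratio is $\Theta(\log(kd))$.*

*Proof.* The $k$ point masses used in [1], placed on a diagonal, force ratio $\lceil\log(k+1)\rceil$ in every dimension. Combine this with Theorems 2 and 3. ∎

## 3 Regret and Fairness in the Plane

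The experiments of [1] suggest that two groups on a line can share a tree at an average loss of at most one level per key. In the plane, no constant loss suffices.

**Theorem 5.** *For every large $r$, there is a planar two-group instance with $\log n=\Theta(r\log r)$ on which every quadtree has regret $\Omega(\sqrt r)=\Omega(\sqrt{\log n/\log\log n})$. This holds even if each group is compared only with trees on its own keys.*

*Proof.* Let $m=2^\ell$ be the least power of two with $m\ge r^2$, and let $q=6m-2$. The set $P_0$ is a single *data key*. The set $P_j$ consists of $q/2$ copies of $P_{j-1}$, then two keys called *anchors*, then $q/2$ more copies. These items have disjoint projections on both axes. They are arranged along an increasing diagonal if $j$ is odd, and along a decreasing one if $j$ is even. Each pair of anchors has one member in each group. The keys of the instance are $P_r$.

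We use two BSTs on the $3m-1$ positions of a half. In both, positions $3,6,\dots,3m-3$ fill the first $\ell$ levels, and each pair $(3i-2,3i-1)$ occupies levels $\ell+1$ and $\ell+2$. The first tree puts the left member of every pair higher, and the second puts the right member higher. Let $h_1,h_2$ be their level functions. Both have average $c=\sigma(q/2)/(q/2)$.

Joining two such trees under a root gives $\sigma(q+1)=qc+q+1$. Since $\sigma(q+1)-\sigma(q)=\ell+3$,
$$c':=\frac{\sigma(q)-q}{q}=c-\frac{\ell+2}{q}.$$

*The cost of a shared tree.* We claim that in every quadtree on $P_j$, the data keys have on average at least $jc'$ proper ancestors.

Each copy $Z$ of $P_{j-1}$ is a cluster, so it has a highest node $v_Z$. A pivot can send whole copies to only two of its quadrants. Hence the nodes whose subtrees contain a whole copy form a binary tree, which includes all $q$ nodes $v_Z$. These nodes therefore have on average at least $c'$ proper ancestors, none of them in their own copy. By induction, the data keys have on average at least $(j-1)c'$ further proper ancestors inside their own copy. This proves the claim.

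The anchors form a fraction $O(1/q)$ of the keys, and $r\ell/q=O(1)$. Thus every quadtree on $P_r$ has average level at least
$$rc-O(1).\tag{2}$$

*A tree for each group.* For $s\in\{1,2\}$, we define a tree $T_s$ on the data keys and the anchors of group $s$, by induction on $j$. Its root is the anchor of group $s$ in the middle of $P_j$. In each half we follow the BST $h_s$, representing each copy by the root of its own tree.

This is a valid quadtree because the diagonals alternate. The rest of a copy lies in two opposite quadrants of its root, and the other copies lie in the other two.

If data key $z$ has position $z_j$ within its half at scale $j$, then
$$L_{T_s}(z)=1+\sum_{j=1}^rh_s(z_j).$$
Put $\xi(z)=\sum_{j=2}^r(h_1(z_j)-h_2(z_j))$. For a uniform data key, the terms are independent and symmetric. They take values in $\{-1,0,1\}$ and are nonzero with probability at least $2/3$. Hölder's inequality gives
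$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}=\Omega(\sqrt r).$$

Assign $z$ to group 1 if $\xi(z)<0$, and to group 2 if $\xi(z)>0$. Break ties by the half of $P_r$ containing $z$. The groups then have equal size.

All data keys of a copy of $P_1$ belong to the same group, and they form two whole subtrees of $T_s$. We can therefore delete the other group's data keys from $T_s$ without changing any remaining level. The average level of a data key in the tree of its own group is $1+rc-\frac12\mathbb E|\xi|$. Including the anchors changes this by $O(1)$. By (2), every shared tree loses $\Omega(\sqrt r)$ on average over the two groups. ∎

## 4 Merging Planar Quadtrees

We now show that Theorem 5 has the right exponent.

**Theorem 6.** *For $k\ge2$ scenarios in the plane, an optimal quadtree for their average has regret $O(k\log k\cdot\sqrt{\log n}\,(\log\log n)^{16})$.*

This tree can be computed in polynomial time, by dynamic programming over the $O(n^4)$ rectangles. The theorem follows from a statement about two arbitrary trees.

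**Proposition 7.** *Let $A,B$ be quadtrees on the same $n$ planar keys, and let $\mu$ be a distribution on the keys. Put $L=\min(L_A,L_B)$ and $h=\lceil\log(n+1)\rceil$. For every sufficiently large integer $H\ge h$,*
$$\mathrm{OPT}(\mu)\le\mathbb E_\mu L+h\Pr\nolimits_\mu[L>H]+O(\sqrt H\log^{15}H).$$
*The threshold on $H$ and the implied constant are absolute.*

*Proof of Theorem 6.* In an optimal tree, every subtree of positive weight is optimal for its conditional distribution, and so has cost at most $h$. By Markov's inequality, the probability that a search continues halves every $2h$ levels. For $H=2h\lceil\log h\rceil$, it is at most $1/h$ after level $H$.

Apply Proposition 7 to the optimal trees of two distributions $F,F'$. For every $\theta\in[0,1]$, we obtain
$$\mathrm{OPT}(\theta F+(1-\theta)F')\le\theta\,\mathrm{OPT}(F)+(1-\theta)\mathrm{OPT}(F')+\Delta,$$
where $\Delta=O(\sqrt{\log n}\,(\log\log n)^{16})$. Splitting the scenarios recursively into halves gives
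$$\mathrm{OPT}\Big(\tfrac1k\sum_sF^s\Big)\le\tfrac1k\sum_s\mathrm{OPT}(F^s)+\lceil\log k\rceil\Delta.$$
The losses of this tree in the $k$ scenarios are nonnegative, so each is at most $k\lceil\log k\rceil\Delta$. ∎

The rest of the section proves Proposition 7. We advance in both trees with about one test per level. The hard case arises when one tree cuts vertically and the other horizontally, since we then need a key near the crossing of the two cuts. If such keys are missing, the two searches carry information about each other. After a random delay, this information usually speeds up both searches enough to pay for the interruption.

### 4.1 Searching a Grid

Replace coordinates by their ranks. Represent a search for $z$ by the *query* point $z+(\frac12,\frac12)$ in the box $(0,n+1)^2$. We describe deterministic search procedures that use two kinds of test.

- A *key test* returns the quadrant of the query relative to an arbitrary key.
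- A *line test* returns its side of an axis-parallel integer line.

A procedure *finds* $z$ when it makes the key test at $z$.

A procedure that finds every key yields a quadtree in which each level is at most the number of tests used to find that key. To see this, build the tree from the top. Maintain that the keys of the current cell $C$ have received the same answers and have not been found. If the next test is at a key of $C$, make that key the root. Otherwise, at most one line of the test separates the queries of these keys. If no line does, skip the test. If one does, take as root the key of $C$ nearest to the line on one side. Within each quadrant of this root, all keys receive the same answer.

We only need to specify procedures on queries of positive probability. Once the answers rule out all such queries, we switch to the median tree.

**Lemma 8.** *There is an absolute constant $c$ with the following property. Let $K\ge1$ be an integer, and let integer lines cut a rectangle into columns and rows. Draw the query from a distribution $\mu$ in the rectangle, and let $X,Y$ be its column and row. There is a procedure that runs until it knows $X$ and $Y$, has made $2^K$ tests, or gives up, such that:*

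*(a) After $j$ tests, it knows a range of columns containing $X$ that is a single column or has probability at most $2^{cK^2-j}$. The same holds for rows.*

*(b) The probability that it gives up and $\mu(X\cap Y)\le2^{6K}\mu(X)\mu(Y)$ is at most $2^{-K}$.*

*Proof.* Discard columns and rows of probability zero. Represent the others, in order, by subintervals of $[0,1]$ whose lengths are their probabilities. A *tile* is the product of a column and a row. It is *occupied* if it has positive probability under $\mu$.

The procedure keeps a state $U\times V$, initially the unit square. The intervals $U$ and $V$ are unions of half-columns and half-rows. While $U$ overlaps at least two columns and $V$ at least two rows, it plays a *round*. Rescale the state to a unit square. Let $\delta$ be the $\ell_\infty$ distance from its center to the nearest center of an occupied tile, capped at $1/4$.

- If $\delta<1/4$, test a key whose query lies in that tile. Keep the corresponding quadrant of the state around the center of the tile.
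- If $\delta=1/4$, test both boundaries of a column containing the center of $U$, and of a row containing the center of $V$. Restrict the state accordingly.

Unless the rounds end, each round shrinks both sides of the state to at most $3/4$ of their length. The midpoint of a column or row is used as a cut at most once. Hence the states visited by a query are those containing one fixed quarter of its tile.

Let $w=3K+3$, and let $\Sigma_r$ be the sum of $\delta^2$ over the first $r$ rounds. The procedure gives up after round $r$ if
$$\Sigma_r>20K(w+1)\qquad\text{or}\qquad2^r\max(|U|,|V|)>e^{16\Sigma_r+10K}.\tag{3}$$
Otherwise, once $U$ lies in one column, it repeatedly halves $V$. Each halving is one line test that separates the remaining rows according to their midpoints. The case in which $V$ lies in one row is symmetric.

The first $r$ rounds use at most $r+48\Sigma_r$ tests. Also, two or more consecutive columns whose midpoints lie in an interval have total length at most twice that of the interval. Together with (3), this proves (a).

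For (b), run at most $2^K$ rounds on a uniform point of the unit square, without giving up. The point always selects the part of the state that contains it. Halt also if the state overlaps no occupied tile, which never happens to a query of positive probability.

Consider a round with $\delta\ge2^{-K}$. With conditional probability $\delta^2$, the point is within distance $\delta/2$ of the center. If the process then survived $w$ rounds, its state would lie at distance less than $\delta$ from that center, because $(3/4)^w<2^{-K-1}$. Every tile overlapping a state has its center in the closed state, so none of these tiles would be occupied. The process therefore halts within $w$ rounds with conditional probability at least $\delta^2$.

At most $w$ rounds lie within $w$ rounds of the halt, and the rounds with $\delta<2^{-K}$ contribute at most 1 to the sum of $\delta^2$. So, given any history, the expected remaining sum is at most $w+1$. Let $\Sigma$ be the total sum. Expanding $\Sigma^p$ over nondecreasing tuples of rounds gives $\mathbb E\Sigma^p\le p!\,(w+1)^p$. Thus $\mathbb Ee^{\Sigma/(2w+2)}\le2$, and the first condition in (3) has probability at most $2e^{-10K}$.

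A round with a key test multiplies $2^r|U|$ by at most $1+4\delta^2$ in expectation. Any other round multiplies it by at most $2\le e^{16\delta^2}$. Hence $2^r|U|e^{-16\Sigma_r}$ is a nonnegative supermartingale, and likewise for $V$. By the maximal inequality, the second condition in (3) has probability at most $2e^{-10K}$.

If the procedure gives up on a query, then (3) occurs on a quarter of its tile. Such tiles have total area at most $16e^{-10K}$. The event in (b) therefore has probability at most $2^{6K}\cdot16e^{-10K}\le2^{-K}$. ∎

### 4.2 Advancing in Both Trees

Set $K=\lceil7\log H\rceil$. For a query, let $A_t$ be the rectangle containing it after $t$ comparisons in $A$. It is the whole box for $t\le0$, and it stays fixed once the search leaves the tree. For $t\ge L_A(z)$, its lower left corner is $z$. Define $B_u$ in the same way, and put $R(t,u)=A_t\cap B_u$. All indices used below lie in $[-H,2H]$.

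For $t\le t'$ and $u\le u'$, define
$$\alpha(t,t'\mid u)=\log\frac{\mu(R(t,u))}{\mu(R(t',u))},\qquad\beta(u,u'\mid t)=\log\frac{\mu(R(t,u))}{\mu(R(t,u'))}.$$
The *information* of the window $W=[t,t']\times[u,u']$ is
$$I(W)=\alpha(t,t'\mid u)-\alpha(t,t'\mid u')=\beta(u,u'\mid t)-\beta(u,u'\mid t').$$
It is additive when a window is partitioned into windows.

Say that $B$ *owns* a side of $R(t,u)$ if the corresponding side of $B_u$ is strictly tighter than that of $A_t$. Otherwise $A$ owns it. The four owners form the *mode* at $(t,u)$. The mode is *crossing* if one tree owns the left and right sides and the other owns the top and bottom. In every other mode, some tree owns two adjacent sides.

**Lemma 9.** *There are an integer $D=O(K^2)$ and a set of* typical *queries, of probability $1-O(H^{-3})$, with the following properties. Every typical query satisfies:*

- *(T1) $I(W)\ge-K$ for every window $W$.*
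- *(T2) If $t'>t$ and $R(t'-1,u)$ has the same width or the same height as $R(t,u)$, then $\alpha(t,t'\mid u)\le t'-t+K$. The same holds for $\beta$.*

*Moreover, given $A_t$, $B_u$ and a size $1\le m\le 2\sqrt H$, there is a procedure, called a* stage, *that outputs an integer $0\le J\le m$ and uses at most $J+D-2$ tests. It determines $A_{t^*}$ and $B_{u^*}$ for some $t<t^*\le t+2m$ and $u<u^*\le u+2m$. For a typical query:*

1. *$t^*\ge t+J-D$ and $u^*\ge u+J-D$.*
2. *If the mode at $(t,u)$ is crossing, then $\alpha(t',t''\mid u)\le t''-t'+K$ for all $t\le t'\le t''\le t^*$. In addition, $t^*=t+2m$ or $J\le\alpha(t,t^*\mid u)+D$. The same holds for $B$.*
3. *If $J<m$, then on $W=[t,t+2m]\times[u,u+2m]$ either the mode is not constant, or it is crossing and $I(W)>6K$.*

*Proof.* For each window, $\mathbb E2^{-I(W)}\le1$. So (T1) fails for it with probability at most $2^{-K}$.

A rectangle cut by a key test has at most two parts of full height, and at most two of full width. Given $R(t,u)$, there are thus at most $4\cdot2^{t'-t}$ possibilities for $R(t',u)$ under the hypothesis of (T2). Each instance of (T2) fails with probability at most $4\cdot2^{-K}$.

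We now describe the stage. Write $R=R(t,u)$.

*Some tree owns two adjacent sides.* Say that $A$ owns the left and bottom sides. For $0\le j\le m$, let $C_j$ be the rectangle of $B$ after $u+j$ comparisons that contains the lower left unit square of $R$. These rectangles are nested. Binary search finds the largest $J\le m$ for which $C_J$ contains the query, using $O(K)$ line tests. Then make $J+1$ comparisons in $A$ and one in $B$, so that $t^*=t+J+1$ and $u^*=u+J+1$.

If $J<m$, then $B_{u+m}$ contains the query but misses the corner square. Hence $B$ owns the left or bottom side at $(t,u+m)$. All three properties hold.

*The mode is crossing.* Say that $A$ owns the left and right sides. Explore $A$ below $A_t$ up to index $t+2m$, but stop at any node whose horizontal line meets $R$. The rectangles reached cut $R$ into nested vertical *strips*. The final strips are the columns, and a column of index less than $t+2m$ is *blocked*. Define rows from $B$ in the same way. If the query's column or row is blocked, the next comparison in that tree changes an owner, so the mode is not constant on $W$.

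Run Lemma 8 on $\mu$ conditioned on $R$. Stop after $m$ tests, on giving up, or as soon as a known range is a single blocked column or row. If the column and row are both found earlier and are unblocked, pad with dummy tests up to $m$. Let $J$ be the number of tests.

Call a strip *heavy* if its conditional probability is at least $2^{-J}$. By Lemma 8(a), at most $2^{cK^2}+2$ heavy strips of each index meet the known range. Binary search among their boundaries finds the last heavy strip containing the query, using $O(K^2)$ tests. Unless its index is $t+2m$, make one more comparison in $A$. This defines $t^*$, and $u^*$ is obtained in the same way.

The rectangle $R(t^*-1,u)$ is a strip, so (T2) gives the first part of property 2. Suppose that $t^*<t+2m$. If the last heavy strip is not a column, then $\alpha(t,t^*\mid u)>J$. If it is a blocked column and $J>0$, the known range was not a single column after $J-1$ tests, so $\alpha(t,t^*\mid u)\ge J-1-cK^2$. This inequality is trivial for $J=0$. Properties 1 and 2 follow for a suitable $D$.

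Call a query typical if it satisfies (T1) and (T2), and avoids the event of Lemma 8(b) for all $t,u,m$. The total failure probability is $O(H^42^{-K})=O(H^{-3})$. Finally, suppose that $J<m$ and the mode is constant on $W$. Then the column and row are unblocked, and the procedure gave up. The conditional ratio $\mu(X\cap Y)/(\mu(X)\mu(Y))$ equals $2^{I(W)}$, which proves property 3. ∎

### 4.3 The Merging Procedure

Let $G=K^5$ and $\Lambda=\lceil\sqrt H\rceil$. The allowed sizes are $2G,4G,8G,\dots,m_{\max}$, where $m_{\max}$ is the first term that is at least $\sqrt H$. There are at most $K$ sizes.

Stages are grouped into *phases*. A phase uses size $2G$ sixteen times, then size $4G$ sixteen times, and so on. It ends after the first stage with $J<m$ or $m=m_{\max}$, and a new phase begins. The *size* of a completed phase is that of its last stage.

> **Procedure Merge$(\lambda)$**, for a delay $\lambda\in\{0,\dots,\Lambda-1\}$.
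>
> 1. Set the clock $\tau\leftarrow0$, and set $t\leftarrow0$ and $u\leftarrow-\lambda$.
> 2. While $\tau<H+\Lambda$:
>    - Run the next stage from $(t,u)$.
>    - Set $\tau\leftarrow\min(\tau+J+D,\ t^*,\ u^*+\lambda)$.
>    - Set $t\leftarrow\min(t^*,\tau+G)$ and $u\leftarrow\min(u^*,\tau+G-\lambda)$.
>    - Test the lower left corners of $A_t$ and $B_u$, if they are keys.
> 3. Search the median tree.

For the analysis, we let the procedure continue after it finds the key. The *reserves* $t-\tau$ and $u+\lambda-\tau$ always lie in $[0,G]$, and every stage advances the clock by at least 1. The *penalty* of a stage is $J+D$ minus the advance of the clock. The number of tests made in step 2 is at most the clock plus the total penalty.

Fix a typical query. A stage changes the reserve $g$ of $A$ to at least
$$\min\{G,\ g+(t^*-t)-J-D\},\tag{4}$$
and similarly for $B$. Property 1 of Lemma 9 has the following consequences.

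- A stage lowers each reserve by at most $2D$.
- Its penalty is at most $2D$, and is zero if both reserves are at least $2D$.
- A phase of size at least $m\ge4G$ advances the clock by at least $16(m/2-D)\ge4m$ before its first stage of size $m$.

Give a completed phase of size $m$ the *label* $(m,t_0,u_0)$. Here $t_0,u_0$ are the starting indices of its last stage, rounded down to multiples of $m$. For any triple of this form, put
$$Q=[t_0,t_0+3m]\times[u_0,u_0+3m],\qquad Q^+=[t_0-5m,t_0+5m]\times[u_0-5m,u_0+5m].$$
The triple is *critical* if one of the following holds.

- (C1) The mode is not constant on $Q^+$.
- (C2) The mode is constant and crossing on $Q^+$, $I(Q)\ge2K$, and
$$\max\{\alpha(t_0,t_0+3m\mid u_0-4m),\ \beta(u_0,u_0+3m\mid t_0-4m)\}>3m-7G.$$

Whether a triple is critical depends on the query, but not on $\lambda$. A completed phase is *bad* if its size is $m_{\max}$ or its label is critical.

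**Lemma 10.** *For a typical query and a uniformly random $\lambda$, the expected number of bad phases is $O(K^{11}\sqrt H)$.*

*Proof.* We first show that there are $O(GH/m)$ critical triples of size $m$.

If $A$ owns a side, it still owns it when $t$ increases or $u$ decreases. So under (C1), some side is owned by $A$ at $(t_0+5m,u_0-5m)$ and by $B$ at $(t_0-5m,u_0+5m)$. By the same monotonicity, this happens for $O(1)$ triples with a given value of $t_0+u_0$. Thus (C1) holds for $O(H/m)$ triples.

For (C2), fix $t_0$ and let $f(v)=\alpha(t_0,t_0+3m\mid v)$. Consider the values of $u_0$ for which (C2) holds through its first term. Keep every seventh value, obtaining $v_1<\dots<v_N$ with gaps of at least $7m$. By (T2), $f(v_1)\le3m+K$. From $v_i$ to $v_i+3m$, the function $f$ drops by at least $2K$. By (T1), it rises by at most $K$ over any interval. If $N\ge2$, then
$$3m-7G<f(v_N-4m)\le3m+K-(N-1)K.$$
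Hence $N=O(G)$. There are $O(H/m)$ choices of $t_0$, and the second term is symmetric. This proves the count.

A label satisfies $|t_0-u_0-\lambda|\le m+G$, so each triple can be a label for only $O(m)$ values of $\lambda$. For one such value, the last stages with this label start within a clock interval of length $2m$. Their starting times differ by at least $4m$ if $m\ge4G$, and by at least 1 if $m=2G$. So $O(G)$ phases share a label.

Summing over the sizes gives $O(KG^2H/\Lambda)$ phases with critical labels, in expectation. There are also $O(\sqrt H)$ phases of size $m_{\max}$. ∎

**Lemma 11.** *For a typical query, suppose that a completed phase of size $m$ is not bad, and that the next completed phase has size at least $m$. Then each reserve equals $G$ after some stage of these two phases.*

*Proof.* By symmetry, consider the reserve of $A$. Let $(m,t_0,u_0)$ be the label of the first phase, and let $W\subseteq Q$ be the window of its last stage. That stage has $J<m$, and (C1) fails. By property 3, the mode is crossing throughout $Q^+$, and $I(W)>6K$. The rest of $Q$ consists of at most four windows, so (T1) gives $I(Q)\ge2K$. Since (C2) fails,
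$$\alpha(t_0,t_0+3m\mid u_0-4m)\le3m-7G.\tag{5}$$
The left side is nonnegative, so $m\ge4G$.

Each of the two phases advances the clock by at least $4m$ before reaching size $m$. Thus the index $t$ is below $t_0$ when the first phase starts. It is at least $t_0+3m$ before the second phase reaches size $m$.

Take the minimal run of stages during which $t$ traverses $[t_0,t_0+3m]$. Let these stages start at $(t_1,u_1),\dots,(t_N,u_N)$, and let $t_{N+1}$ be the final index. They have size at most $m$, and $N=O(K)$. For $j\le N$, we have $t_j\in[t_0-2m,t_0+3m]$. Since $|u+\lambda-t|\le G$ at all times, we also have $u_j\in[u_0-4m,u_0+5m]$. All these stages therefore start in a crossing mode.

Suppose that none of them leaves the reserve equal to $G$. Then each sets $t$ to its value $t^*$. By (4), none advances $t$ by twice its size. By property 2 and (4), stage $j$ increases the reserve by at least
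$$(t_{j+1}-t_j)-\alpha(t_j,t_{j+1}\mid u_j)-2D.$$

Split the first and last intervals at $t_0$ and $t_0+3m$. On each of the two outer pieces, $\alpha$ is at most the length plus $K$, by property 2. On each inner piece, (T1) bounds $\alpha(\cdot\mid u_j)$ by $\alpha(\cdot\mid u_0-4m)+K$. The latter terms telescope, so (5) gives
$$\sum_{j=1}^N\alpha(t_j,t_{j+1}\mid u_j)\le t_{N+1}-t_1-7G+(N+2)K.$$
The reserve thus increases by at least $7G-O(K^3)>G$, a contradiction. ∎

*Proof of Proposition 7.* Fix a typical query, and consider $K+1$ consecutive completed phases, none of them bad. Their sizes cannot be strictly decreasing. By Lemma 11, each reserve reaches $G$ during them.

These phases and the next one contain $O(K^2)$ stages. Throughout the next phase, both reserves are therefore at least $G-O(K^2D)\ge2D$, and there is no penalty. It follows that penalties occur only in the first $K+1$ phases, and in the $K+1$ phases following a bad one. Each phase has penalty $O(KD)$. By Lemma 10, the expected total penalty is $O(K^{15}\sqrt H)$.

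If $L(z)\le H$, then $z$ is found by the end of the first iteration that brings the clock to at least $L(z)+\Lambda$. At that point, the clock is at most $L(z)+O(\sqrt H)$. If $L(z)>H$, the loop ends with the clock at $H+O(\sqrt H)$, and the median tree adds at most $h$ tests.

An atypical query uses $O(H^2)$ tests, so such queries contribute $O(1)$ to the expectation. Some fixed $\lambda$ thus achieves the claimed expected number of tests. Section 4.1 turns this procedure into a quadtree. ∎

## 5 Conclusion

We determined the optimal competitive ratio of robust point quadtrees up to a constant factor. For a fixed number of scenarios, we also determined the exponent of $\log n$ in the worst-case regret: it is $0$ on the line, $1/2$ in the plane, and $1$ in every higher fixed dimension.

The factors of $\log\log n$ in the plane remain open, as does the dependence of the planar regret on $k$. We made no attempt to optimize either. It is also open whether, for two scenarios and fixed $d\ge3$, some tree always costs at most $\log d\cdot\mathrm{OPT}(F^s)+o(\log n)$ in both. Theorem 6 proves this for $d=2$, and Theorem 3 shows that no smaller coefficient is possible.
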